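# The Minimax g-Regret of Stochastic Bandits for Every Transformation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The $g$-regret of Mussi and Metelli (2025) charges $g(\Delta)$ for each pull of an arm with sub-optimality gap $\Delta$. They found its minimax rate for monomial $g$ and left the general case open. We determine the minimax $g$-regret, up to universal constants, for every $g:[0,1]\to[0,1]$ with $g(0)=0$ and for all numbers of arms, horizons and noise levels. No monotonicity or continuity is assumed. First, we prove a lower bound with a new term, which accounts for gaps above $1/2$. Then, we bound the $g$-regret of `MOSS` and of its anytime version for arbitrary $g$, and we give an index policy that always matches the lower bound. Finally, we show that `MOSS` is minimax optimal for a nonzero $g$, up to a factor depending only on $g$, exactly when $\inf_{x>1/2}\sup_{y\le x}g(y)>0$.

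## 1. Introduction

In a stochastic multi-armed bandit (MAB), an agent pulls one of $K$ arms in each of $T$ rounds. The regret is the expected sum of the gaps $\Delta_{I_t}$ of the pulled arms $I_t$. With $\sigma^2$-subgaussian noise and large $T$, its minimax order is $\sigma\sqrt{KT}$, and `MOSS` attains it (Audibert and Bubeck, 2009).

Mussi and Metelli (2025) replace $\Delta_{I_t}$ with $g(\Delta_{I_t})$. For every $g$ with $g(0)=0$, their Theorem 4 gives the minimax lower bound

$$
\sup_{\Delta\in[0,1]} g\Big(\frac\Delta2\Big)\frac{(K-1)\sigma^2}{\Delta^2}\log\frac{eT\Delta^2}{16(K-1)\sigma^2}. \tag{1}
$$

Their Theorem 6 shows that `MOSS` matches it when $g(x)=x^\alpha$ and $T$ is large enough, with constants depending on $\alpha$. Their Remark 2 and Table 1 leave the upper bound for general $g$ open, and we know of no later solution. An upper bound alone cannot settle the problem, because (1) ignores the values of $g$ on $(1/2,1]$.

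**Original Contributions.** We solve the general problem in the same model.

- In Section 2, we define an explicit complexity $\Gamma$ and state the main result: the minimax $g$-regret lies between $\Gamma/520$ and $7000\,\Gamma$ (Theorem 1).
- In Section 3, we prove the lower bound (Theorem 2), analyze `MOSS` and its anytime version for every $g$ (Theorem 3), and present a policy that attains $\Gamma$ (Theorem 4). We then identify all the functions for which `MOSS` is minimax optimal (Corollary 5).

Appendix A contains the complete proofs, and Appendix B the technical lemmas.

## 2. The Minimax g-Regret

We describe the model (Section 2.1) and then state the main result (Section 2.2).

### 2.1 Setting

Let $T\ge K\ge2$ and $\sigma>0$. In an instance $\boldsymbol\nu$, the rewards of arm $i$ are i.i.d., with mean $\mu_i\in[0,1]$ and $\sigma^2$-subgaussian noise. Different arms are independent. Let $\Delta_i=\max_j\mu_j-\mu_i$, let $N_i$ be the number of pulls of arm $i$ in $T$ rounds, and let $\hat\mu_i(s)$ be the average of its first $s$ rewards.

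Let $g:[0,1]\to[0,1]$ satisfy $g(0)=0$ and $\|g\|:=\sup_x g(x)>0$. The $g$-regret of an algorithm $\mathfrak A$ and the minimax $g$-regret are

$$
\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)]=\mathbb E_{\boldsymbol\nu}\Big[\sum_i g(\Delta_i)N_i\Big],\qquad
R_g^*=\inf_{\mathfrak A}\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)].
$$

The infimum is over randomized algorithms that may know $g,K,T,\sigma$. Our upper bounds allow several optimal arms. Our lower bound already holds for Gaussian instances with a unique optimal arm. We write $\asymp$ for equality up to universal constants, and $\log^+u=\log\max\{1,u\}$.

### 2.2 The Complexity of a Transformation Function

Define

$$
\varepsilon=\sigma\sqrt{K/T},\qquad
\varphi(x)=\frac{K\sigma^2}{x^2}\log\Big(1+\frac{x^2}{\varepsilon^2}\Big)\quad(x>0),
$$

and $\varphi(x)=T$ for $x\le0$. Let $\bar g(y)=\sup\{g(x):0\le x\le\min\{y,1\}\}$, with $\bar g(y)=0$ for $y<0$.

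**Definition 1** (Complexity). *For $\lambda\in\mathbb R$ and $j\in\mathbb N_0=\{0,1,\dots\}$, let*

$$
w_j(\lambda)=T4^{-j}\,\bar g(1-\lambda+2^j\varepsilon),\qquad
W(\lambda)=\sup_{J}\ \log(1+|J|)\min_{j\in J}w_j(\lambda),
$$

*where $J$ ranges over the finite nonempty subsets of $\mathbb N_0$. The complexity of $g$ is $\Gamma=\max\{\Gamma_0,\Gamma_1,\Gamma_2\}$, where*

$$
\begin{aligned}
\Gamma_0&=\|g\|\min\{T,K(1+\sigma^2)\},\\
\Gamma_1&=\sup_{0<x\le1/2}g(x)\varphi(x),\\
\Gamma_2&=\sup_{1/2<x\le1}K\sigma^2g(x)\log\Big(1+\frac{W(x)}{K\sigma^2g(x)}\Big).
\end{aligned}
$$

*Terms with $g(x)=0$ are read as zero.*

The term $\Gamma_0$ pays for a first look at the arms, and $\Gamma_1$ corresponds to (1). To interpret $\Gamma_2$, suppose the agent has overlooked an arm of mean $1$ and expects the best mean to be $\lambda$. Discovering that its other arms lie $2^j\varepsilon$ below $\lambda$ takes about $T4^{-j}$ pulls and costs $w_j(\lambda)$. The factor $\log(1+|J|)$ is the price of not knowing $j$. Thus $W$ measures the damage of overlooking an arm, and $\Gamma_2$ is the cost of making this unlikely enough.

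**Theorem 1** (Minimax $g$-Regret). *For every $g,K,T,\sigma$ as in Section 2.1,*

$$
\frac{\Gamma}{520}\le R^*_g\le7000\,\Gamma .
$$

Theorem 1 is the combination of Theorems 2 and 4. The following cases are computed in Appendix A.3.

**Example 1.**

- *Ignoring small gaps.* If $g(x)=\max\{0,x-\theta\}$ with $\varepsilon\le\theta\le1/4$, then
$$R_g^*\asymp K+\frac{K\sigma^2}{\theta}\log\Big(1+\frac{T\theta^2}{K\sigma^2}\Big).$$
- *Counting large mistakes.* Let $g(x)=\mathbb 1\{x\ge\theta\}$. If $0<\theta\le1/2$, then $R_g^*\asymp K+\varphi(\theta)$. If $1/2<\theta\le1$, the value stays bounded as $T$ grows:
$$R_g^*\asymp K+K\sigma^2\log\Big(1+\min\Big\{\frac T{K\sigma^2},\frac1{(2\theta-1)^2}\Big\}\Big).$$
- *A triple logarithm.* Let $\sigma=1$ and $L=\log(T/K)\ge16$. Take $g(x)=\min\{\max\{0,x-1/4\}^2,1/L\}$ for $x<3/4$, and $g(x)=1$ otherwise. Then $R_g^*\asymp K\log\log\log(T/K)$. Without the factor $\log(1+|J|)$, Definition 1 would give $O(K)$, so this factor is necessary.

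## 3. Worst-Case Analysis

We present the lower bound (Section 3.1), the upper bounds (Sections 3.2 and 3.3), and their consequence for `MOSS` (Section 3.4).

### 3.1 Minimax Lower Bound

**Theorem 2** (Minimax Lower Bound). *For every algorithm, the supremum of the $g$-regret over Gaussian instances with variance $\sigma^2$, means in $[0,1]$ and a unique optimal arm is at least $\Gamma/520$.*

*Proof Sketch.* See Appendix A.1 for the full proof. For $\Gamma_2$, half of the arms have mean $0$. The others are decoys, placed below $x$ at independent random dyadic distances. If one decoy had mean $x$, the algorithm could afford few pulls of the zero arms. A second-moment argument shows that excluding this possibility is expensive for most decoys. We then raise one zero arm to mean $1$, so that the pulls spent on decoys cost order $W(x)$. □

### 3.2 Worst-Case Upper Bound for `MOSS`

Let

$$
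\beta_t(s)=\sigma\sqrt{\frac4s\log^+\frac t{Ks}}.
$$

`MOSS` pulls an arm with the largest index $\hat\mu_i(s)+\beta_T(s)$, where $s$ is the arm's current number of pulls. Unpulled arms have index $+\infty$. This is Algorithm 2 of Mussi and Metelli (2025). `Anytime-MOSS` uses $\beta_t$ at round $t$, following Degenne and Perchet (2016). Neither algorithm uses $g$.

**Theorem 3** (`MOSS` Upper Bound for Every $g$). *Let $\boldsymbol\nu$ be $\sigma^2$-subgaussian with arbitrary real means, and let $g:[0,\infty)\to[0,\infty)$ satisfy $g(0)=0$. Then*

$$
\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)]\le C\max_i g(\Delta_i)\varphi(\Delta_i)+\sum_i g(\Delta_i),
$$

*with $C=650$ for `MOSS` and $C=2250$ for `Anytime-MOSS`.*

*Proof Sketch.* See Appendix A.2 for the full proof. Let $Z$ be the largest amount by which the optimal arm's index falls below its mean. Conditionally on that arm's rewards, the bound is inflated by at most $(1+Z/\varepsilon)^2$, whatever $g$ is. We show that $\mathbb E[Z^2]\le26\varepsilon^2$. This avoids the integral involving $g^{-1}$ that obstructed the earlier analysis. The anytime proof also uses the fact that a bad arm must overtake all better arms at once. □

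### 3.3 Worst-Case Upper Bound for `g-MOSS`

To attain $\Gamma_2$, we add confidence bounds of grades $r=1,2,\dots$. Low grades discard bad arms quickly but fail more often. We limit the damage by letting grade $r$ lower an index only as far as the floor

$$
\lambda_r=\min\{\lambda\in\varepsilon\mathbb N_0:\ W(\lambda)\le\Gamma e^r\}.
$$

Let $\ell_{d,B}(s)=d/2+\sigma^2B/(ds)$, and define

$$
B_{j,r}=\frac{4r\Gamma e^r}{w_j(\lambda_r)},\qquad
\rho_r(s)=\min\Big\{\ell_{1/4,\,3r}(s),\ \min_{j\ge1}\ell_{2^{j-1}\varepsilon,\,B_{j,r}}(s)\Big\},
$$

omitting every $j$ with $w_j(\lambda_r)=0$.

> **Algorithm 1** `g-MOSS`
>
> **Require:** $g,K,T,\sigma$.
>
> In each round, pull an arm with the largest index. After $s$ pulls, arm $i$ has index $U_i(s)$, where $U_i(0)=+\infty$ and
> $$U_i(s)=\min\Big\{\hat\mu_i(s)+\beta_T(s),\ \min_{r\ge1}\max\{\lambda_r,\ \hat\mu_i(s)+\rho_r(s)\}\Big\}.$$

The floors exist because $W(\lambda)\to0$ as $\lambda\to\infty$, by Lemma 3(c). The minimum over $j$ is attained because $\ell_{d,B}\ge d/2$. The minimum over $r$ is attained because $\lambda_r=0$ for all large $r$, and $\rho_r$ is nondecreasing in $r$ from then on.

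**Theorem 4** (`g-MOSS` Minimax Upper Bound). *On every $\sigma^2$-subgaussian instance with means in $[0,1]$, the $g$-regret of `g-MOSS` is at most $7000\,\Gamma$.*

*Proof Sketch.* See Appendix A.2 for the full proof. Grade $r$ fails on the optimal arm with probability $O(16^{-r})$. Its floor limits the resulting cost to $O(re^r\Gamma)$, so failures cost $O(\Gamma)$ in total. Otherwise, the `MOSS` analysis covers gaps up to $1/2$, and an arm with gap $x>1/2$ is discarded by a grade of order $1+\log^+(W(x)/\Gamma)$. □

### 3.4 When `MOSS` Is Minimax Optimal

**Corollary 5** (Optimality of `MOSS`). *Let $c_g=\inf_{x>1/2}\bar g(x)$.*

1. *If $c_g>0$, the worst-case $g$-regrets of `MOSS` and `Anytime-MOSS` are at most $C(\|g\|/c_g)R_g^*$ for all $K,T,\sigma$, where $C$ is universal.*
2. *If $c_g=0$, fix $K,\sigma$ and let $T\to\infty$. Then $R_g^*=o(\log T)$, while both algorithms have worst-case $g$-regret $\Omega(\log T)$. If $g(x)>0$ for some $x<1$, this lower bound holds for every algorithm with worst-case ordinary regret $O(\sqrt T)$.*

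The proof is in Appendix A.3. In particular, `MOSS` is minimax optimal whenever $g$ is positive somewhere in $(0,1/2]$. Monomials are a special case, and no large-horizon condition is needed.

## 4. Related Works

**Generalized and Lenient Regret.** The closest work is that of Mussi and Metelli (2025), discussed in Section 1. Merlis and Mannor (2021) study transformations that vanish exactly on an interval $[0,\theta]$. They prove instance-dependent bounds, including bounded lenient regret when the best mean exceeds $1-\theta$. They also note that optimal lenient regret conflicts with logarithmic ordinary regret. The observation that a bounded range can reduce exploration under such criteria is theirs. The term $\Gamma_2$ quantifies it in the worst case for every $g$.

**Analyses of `MOSS`.** The variable $Z$ and the use of peeling come from the standard analysis (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9). The tail bound $\mathbb P(Z\ge z)\le15\varepsilon^2/z^2$ used in the latter does not give a finite second moment. Degenne and Perchet (2016) analyze the anytime index for the ordinary regret.

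**Lower Bounds and Sequential Tests.** Our bounds for $\Gamma_0$ and $\Gamma_1$ follow known arguments (Auer et al., 2002; Bubeck et al., 2013, Theorem 6; Mussi and Metelli, 2025, Theorem 4), with the change of measure in the form of Garivier et al. (2019). The iterated-logarithm cost of detecting a shift of unknown size goes back to Farrell (1964). Second moments of mixtures over scales are standard in adaptive testing (Spokoiny, 1996). Taking a minimum of linear confidence boundaries is the stitching method (Howard et al., 2021). To our knowledge, the decoy construction and the floors are new.

## 5. Discussion and Conclusions

We have characterized the minimax $g$-regret for every transformation with $g(0)=0$. Table 1 compares the results with the earlier ones.

| | Mussi and Metelli (2025) | This paper |
|---|---|---|
| Lower bound | Equation (1) | $\Gamma/520$, tight for every $g$ |
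| Matching upper bound | Monomials, large $T$ | Every $g$, all $T\ge K$ |
| Ratio between the bounds | Depends on $\alpha$ | Universal |
| Optimality of `MOSS` | Monomials, known horizon | Exactly when $c_g>0$, known or unknown horizon |

Table 1: Worst-case results for the $g$-regret.

The usual exploration strategy suffices when $c_g>0$. When $c_g=0$, it loses an unbounded factor. We have not optimized the numerical constants, and we leave open whether an anytime policy can attain $\Gamma$ with a universal constant.

## Appendix A. Omitted Proofs of the Worst-Case Analysis (Section 3)

### A.1 Lower Bound

All rewards in this subsection are Gaussian with variance $\sigma^2$. Given a nonempty set $S$ of arms and $n>0$, the *truncated run* follows the algorithm but halts just before the total number of pulls in $S$ would exceed $n$. Let $H$ be the event that it halts in this way, and let $\tilde N_i\le N_i$ be its pull counts.

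**Lemma 1.**

*(a) Under $\mathbb P_0$, let the arms in $S$ have mean $0$, and let the other means be determined by labels drawn before the run. Obtain $\mathbb P_b$ by changing the mean of $b\in S$ to $h$. Suppose that an event $E$ depends only on the labels and the truncated run, and that $\mathbb P_0(E)\ge1/2$. Then, for some $b\in S$,*

$$
\mathbb P_b(E)\ge\frac14\exp\Big(-\frac{nh^2}{|S|\sigma^2}\Big).
$$

*(b) Let $x,y>0$ and $0<n\le T/2$. Suppose that $\mathbb E[T-N_1]\le n/2$ under the means $(x,0,\dots,0)$. Then, after raising the mean of a suitable arm $b\ne1$ to $x+y$,*

$$
\mathbb E[N_1]\ge\frac T8\exp\Big(-\frac{2n(x+y)^2}{K\sigma^2}\Big).
$$

*Proof.* (a) Choose $b\in S$ with $\mathbb E_0[\tilde N_b]\le n/|S|$. By the chain rule, the Kullback–Leibler divergence between the two laws of the labels and the truncated run is at most $nh^2/(2|S|\sigma^2)$. By data processing, it is at least $\mathbb P_0(E)\log(1/\mathbb P_b(E))-\log2$. Rearranging gives the claim.

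(b) Take $S=\{2,\dots,K\}$ and $E=H^c$. Markov's inequality gives $\mathbb P_0(E)\ge1/2$, and $N_1\ge T/2$ on $E$. Apply (a), using $|S|\ge K/2$. □

**Proof of Theorem 2.** Let $R$ be the supremum in the statement. Since $1+ue^v\le e^{u+v}$ for $u,v\ge0$, for every $a>0$ we have

$$
0\le D\le c_1Re^{c_2R/a}\quad\Longrightarrow\quad a\log(1+D/a)\le(c_1+c_2)R. \tag{2}
$$

**Step 1: $\Gamma_0\le32R$.** Fix $x\in(0,1]$. Let all means be zero under $\mathbb P_0$, and let $\mathbb P_i$ raise arm $i$ to $x$. Let $n_i$ be the expected number of pulls of arm $i$ before round $t$ under $\mathbb P_0$.

Coupling the runs until the first pull of $i$ gives $\mathbb P_i(I_t=i)-\mathbb P_0(I_t=i)\le n_i$. Pinsker's inequality bounds the same difference by $\sqrt{n_i/(4\sigma^2)}$. Since $\sum_in_i=t-1$,

$$
\frac1K\sum_i\mathbb P_i(I_t=i)\le\frac1K+\min\Big\{\frac{t-1}K,\sqrt{\frac{t-1}{4K\sigma^2}}\Big\}.
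$$

The right side is at most $3/4$ when $t-1\le K\max\{1,\sigma^2\}/4$. There are at least $\min\{T,K(1+\sigma^2)\}/8$ such rounds, and each costs at least $g(x)/4$ on average over $i$. Taking the supremum over $x$ proves the claim. In particular, $R>0$.

From now on, fix $x$ with $g(x)>0$ and let $n=64R/g(x)$. If $n\le T/2$, Lemma 1(b) yields

$$
Tg(y)\le8R\exp\Big(\frac{128(x+y)^2R}{K\sigma^2g(x)}\Big)\qquad\text{for }0<y\le1-x. \tag{3}
$$

**Step 2: $\Gamma_1\le520R$.** Let $x\le1/2$. If $n>T/2$, then $g(x)\varphi(x)\le Tg(x)<128R$. Otherwise, use (3) with $y=x$, and then (2) with $a=K\sigma^2g(x)/x^2$. This gives $g(x)\varphi(x)\le(8+512)R$.

**Step 3: $\Gamma_2\le224R$.** Let $x>1/2$ and $a=K\sigma^2g(x)$.

Suppose first that $n>T/2$. Lemma 3(c) gives $W(x)\le T\|g\|$, so $a\log(1+W(x)/a)\le T\|g\|$. Also, $\log(1+uv)\le u+v$ with $u=T/(K\sigma^2)$ and $v=\|g\|/g(x)$. Together, these give

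$$
a\log(1+W(x)/a)\le Tg(x)+\|g\|\min\{T,K\sigma^2\}\le128R+32R.
$$

Now let $n\le T/2$. Fix a finite nonempty $J$ and a number $w$ with $0<w<\min_{j\in J}w_j(x)$. If no such pair exists, then $W(x)=0$ and there is nothing to prove. Let $J'$ consist of the $k=\lceil|J|/2\rceil$ largest elements of $J$, and let $L=\log(1+k)$. Then $L\ge\frac12\log(1+|J|)$, and $4^j\ge4^{k-1}\ge L$ for $j\in J'$.

It suffices to show that

$$
Lw\le16Re^{192R/a}. \tag{4}
$$

Indeed, taking suprema then gives $W(x)\le32Re^{192R/a}$, and (2) applies.

For each $j\in J'$, choose $y_j\in(0,1]$ with $y_j\le1-x+2^j\varepsilon$ and $Tg(y_j)\ge4^jw\ge Lw$. If some $y_j\le1-x$, then (3) proves (4). We may therefore assume that

$$
\eta_j:=x+y_j-1\in(0,2^j\varepsilon]\qquad\text{for all }j\in J'.
$$

*The decoys.* Split the arms into $S$ and $A$, with $|S|=\lfloor K/2\rfloor\ge K/3$. Under $\mathbb P_0$, the arms in $S$ have mean $0$. Each $i\in A$ independently draws a uniform label $j(i)\in J'$ and has mean $x-\eta_{j(i)}=1-y_{j(i)}$. Let $m_j=\lfloor LT/(K4^j)\rfloor$. We claim that

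$$
\mathbb P_0\big(H\cap\{\tilde N_i\le m_{j(i)}\}\big)\le1/4\qquad\text{for each }i\in A. \tag{5}
$$

Obtain $\mathbb Q$ from $\mathbb P_0$ by giving mean $x$ to the rewards of arm $i$ after its first $m_{j(i)}$. Obtain $\mathbb Q'$ by giving mean $x$ to all rewards of arm $i$. The event in (5) depends on the rewards of arm $i$ only through the first $m_{j(i)}$, so its probability is at most $\mathbb Q(H)$. Under $\mathbb Q'$, arm $i$ is the unique optimal arm and every arm in $S$ has gap $x$. Hence $\mathbb Q'(H)\le R/(ng(x))=1/64$.

The event $H$ is determined by the reward sequences and the algorithm's internal randomness, so we may integrate out $j(i)$. The likelihood ratio $d\mathbb Q/d\mathbb Q'$ is then an average of $k$ Gaussian likelihood ratios. Its second moment under $\mathbb Q'$ is

$$
\frac1{k^2}\sum_{j,l\in J'}\exp\Big(\frac{\eta_j\eta_l\min\{m_j,m_l\}}{\sigma^2}\Big)
\le\frac1{k^2}\sum_{j,l\in J'}(1+k)^{2^{-|j-l|}}
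\le1+\frac1k\sum_{j,l\in J'}2^{-|j-l|}\le4.
$$

Here we used $(1+k)^u\le1+ku$ for $u\in[0,1]$. The Cauchy–Schwarz inequality gives $\mathbb Q(H)\le\sqrt{4/64}$, which proves (5).

*The hidden arm.* Let $D=\sum_{i\in A}g(y_{j(i)})\tilde N_i$. By (5) and Markov's inequality, with $\mathbb P_0$-probability at least $1/2$ one of the following holds.

- The run does not halt. Then $A$ receives at least $T/2$ pulls, and $D\ge Lw/2$.
- More than $|A|/2\ge K/4$ decoys satisfy $\tilde N_i>m_{j(i)}$. Each contributes at least $Lw/K$, and $D\ge Lw/4$.

Apply Lemma 1(a) with $E=\{D\ge Lw/4\}$ and $h=1$. Under $\mathbb P_b$, arm $b$ is the unique optimal arm and decoy $i$ has gap $y_{j(i)}$. Therefore

$$
R\ge\mathbb E_b[D]\ge\frac{Lw}{16}\exp\Big(-\frac{3n}{K\sigma^2}\Big)=\frac{Lw}{16}e^{-192R/a},
$$

which is (4). □

### A.2 Upper Bounds

Let arm $1$ be optimal, and let $\mathcal G$ be the $\sigma$-field generated by its reward sequence. Define

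$$
Z_i(t)=\max\Big\{0,\ \max_{1\le s\le T}\big(\mu_i-\hat\mu_i(s)-\beta_t(s)\big)\Big\},\qquad Z=Z_1(T).
$$

Lemma 6 gives $\mathbb E[Z^2]\le26\varepsilon^2$.

For `MOSS` or `g-MOSS`, write $U_i(s)$ for the index and let $\Lambda=\min_{1\le s\le T}U_1(s)$. Both $Z$ and $\Lambda$ are $\mathcal G$-measurable, and the other arms' rewards are independent of $\mathcal G$. Every arm has index at least $\Lambda$ at the moment it is pulled. Let $E=\{\Lambda\ge\mu_1-Z\}$.

**Lemma 2.** *For `MOSS` and `g-MOSS`, and every set $S\subseteq\{2,\dots,K\}$,*

$$
\mathbb E\Big[\mathbb 1_E\sum_{i\in S}g(\Delta_i)N_i\Big]\le650\max_{i\in S}g(\Delta_i)\varphi(\Delta_i)+\sum_{i\in S}g(\Delta_i).
$$

*Proof.* Condition on $\mathcal G$ and work on $E$. Let $d_i=\Delta_i-Z$ and $M=\max_{i\in S}g(\Delta_i)\varphi(d_i)$.

If $d_i<\varepsilon$, then $\varphi(d_i)\ge T\log2$. Such arms receive at most $T$ pulls in total, so they cost at most $M/\log2$.

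If $d_i\ge\varepsilon$, a pull of $i$ after $s\ge1$ earlier pulls requires $\hat\mu_i(s)+\beta_T(s)\ge\Lambda\ge\mu_i+d_i$. Lemma 5 gives $\mathbb E[N_i\mid\mathcal G]\le1+16\varphi(d_i)/K$. Such arms cost at most $16M+\sum_{i\in S}g(\Delta_i)$.

By Lemma 3(a), $M\le(1+Z/\varepsilon)^2\max_{i\in S}g(\Delta_i)\varphi(\Delta_i)$. Take expectations and use $(16+1/\log2)(1+\sqrt{26})^2<650$. □

**Proof of Theorem 3.** For `MOSS`, the event $E$ always holds, so Lemma 2 is the claim.

For `Anytime-MOSS`, let $\Psi=\max_ig(\Delta_i)\varphi(\Delta_i)$. First pulls cost $\sum_ig(\Delta_i)$. Arms with $\Delta_i\le4\varepsilon$ have $\varphi(\Delta_i)\ge T/6$, so together they cost at most $6\Psi$. Call any remaining pull of an arm $i$ *high* if its index is at least $\mu_i+\Delta_i/4$, and *low* otherwise.

*High pulls.* Since $\beta_t\le\beta_T$, Lemma 5 bounds their expected number for arm $i$ by $16\varphi(\Delta_i/4)/K\le256\varphi(\Delta_i)/K$. Their total cost is at most $256\Psi$.

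*Low pulls.* Group the gaps into classes $(2^j\varepsilon,2^{j+1}\varepsilon]$, $j\ge2$. Let $x_1<x_2<\cdots$ be the left endpoints of the nonempty classes. Since $x_k\ge2^{k+1}\varepsilon$, one pull in class $k$ costs at most

$$
\frac{\Psi}{\varphi(2x_k)}\le\frac{4x_k^2\Psi}{K\sigma^2(k+2)\log4}.
$$

At least $m_k=\max\{1,k-1\}$ arms have gap at most $x_k/2$, namely arm $1$ and the arms in classes $1,\dots,k-2$. If round $t$ is a low pull in class $k$, all indices are below $\mu_1-3x_k/4$. Each of these $m_k$ arms then has $Z_i(t)>x_k/4$.

By independence and Lemma 6, this has probability at most $p\big(tx_k^2/(16K\sigma^2)\big)^{m_k}$. Since $p$ is nonincreasing, the sum over $t\ge1$ is at most $16K\sigma^2P_{m_k}/x_k^2$, where $P_m=\int_0^\infty p(v)^m\,dv$. Low pulls therefore cost at most

$$
\frac{64\Psi}{\log4}\sum_{k\ge1}\frac{P_{m_k}}{k+2}
\le\frac{64\Psi}{\log4}\sum_{m\ge1}\frac{P_m}m
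\le\frac{64\cdot43}{\log4}\Psi<1986\Psi.
$$

Finally, $6+256+1986<2250$. □

**Proof of Theorem 4.** If $T<K(1+\sigma^2)$, every algorithm has $g$-regret at most $T\|g\|=\Gamma_0$. We may therefore assume that $K(1+\sigma^2)\|g\|\le\Gamma$. Write $R_g=\sum_ig(\Delta_i)N_i$. The definition of the index gives

$$
\Lambda>\lambda_r\ \text{ and arm $i$ is pulled after $s\ge1$ pulls}\quad\Longrightarrow\quad\hat\mu_i(s)+\rho_r(s)\ge\Lambda. \tag{6}
$$

**Step 1: failure probabilities.** Let $F_r$ be the event that $\hat\mu_1(s)+\rho_r(s)\le\mu_1$ for some $s\le T$. Since $w_j(\lambda_r)\to0$, the positive weights can be sorted in nonincreasing order. By the definition of $W$, the $k$-th largest is at most $\Gamma e^r/\log(1+k)$. The corresponding $B_{j,r}$ is at least $4r\log(1+k)$. Lemma 4 gives

$$
\mathbb P(F_r)\le e^{-3r}+\sum_{k\ge1}(1+k)^{-4r}
\le16^{-r}\Big(1+\sum_{k\ge1}\frac{16}{(1+k)^4}\Big)\le\frac73\,16^{-r}. \tag{7}
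$$

**Step 2: the cost above a floor.** We show that

$$
\mathbb E[R_g\mid\mathcal G]\le252\,re^r\,\Gamma\qquad\text{on }\{\Lambda>\lambda_r\}. \tag{8}
$$

Write $w_j=w_j(\lambda_r)$, so that $w_j\le\Gamma e^r/\log2$. Note that $\Delta_i\le1-\mu_i$. Hence the arms with $\mu_i\ge\lambda_r-\varepsilon$ cost at most $T\bar g(1-\lambda_r+\varepsilon)=w_0$ in total.

Every other arm $i\ne1$ has $\lambda_r-\mu_i\in(d,2d]$, where $d=2^{j-1}\varepsilon$ for some $j\ge1$. Then $g(\Delta_i)\le4^jw_j/T$. If $w_j=0$, the arm costs nothing. Otherwise, (6) and Lemma 4 give

$$
\mathbb E[N_i\mid\mathcal G]\le1+(4B_{j,r}+32)\frac{\sigma^2}{d^2}=1+(16B_{j,r}+128)\frac T{K4^j}.
$$

The arm thus costs at most $\|g\|+(64r\Gamma e^r+128w_j)/K$. The total is at most $\Gamma+(64r+129/\log2)\Gamma e^r$, which proves (8).

Next we allow equality with the floor:

$$
\mathbb E[R_g\mid\mathcal G]\le252(r+2)e^{r+2}\Gamma\qquad\text{on }\{\Lambda\ge\lambda_r\}. \tag{9}
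$$

If $\lambda_r>0$, Lemma 3(b) gives $W(\lambda_r-\varepsilon)\le4\Gamma e^r\le\Gamma e^{r+2}$. Hence $\lambda_{r+2}<\lambda_r$, and (8) applies to grade $r+2$. If $\lambda_r=0$, then $R_g\le T\|g\|=w_0(0)\le\Gamma e^r/\log2$.

**Step 3: the cost outside $E$.** The `MOSS` index of arm $1$ is always at least $\mu_1-Z$. Thus, on $E^c$, there are $r$ and $s$ with

$$
\Lambda=\max\{\lambda_r,\hat\mu_1(s)+\rho_r(s)\}<\mu_1 .
$$

So $E^c\subseteq\bigcup_r\big(F_r\cap\{\Lambda\ge\lambda_r\}\big)$. These events belong to $\mathcal G$, and (7) and (9) give

$$
\mathbb E[\mathbb 1_{E^c}R_g]\le588e^2\,\Gamma\sum_{r\ge1}(r+2)(e/16)^r\le2900\,\Gamma.
$$

**Step 4: the cost on $E$.** By Lemma 2, the arms with gap at most $1/2$ cost at most $650\Gamma_1+K\|g\|\le651\Gamma$. By Markov's inequality, the event $\{Z>1/4\}$ contributes at most

$$
T\|g\|\cdot16\cdot26\varepsilon^2=416K\sigma^2\|g\|\le416\Gamma.
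$$

It remains to treat an arm $i$ with $x=\Delta_i>1/2$ and $g(x)>0$ on $E'=E\cap\{Z\le1/4\}$. On this event, $\Lambda\ge\mu_i+x-Z$. In particular, $\Lambda>\mu_i+1/4$ and $\Lambda\ge x-Z>0$.

Let $\lambda$ be the largest element of $\varepsilon\mathbb N_0$ strictly below $x-Z$. Let $r\ge1$ be the least integer with $W(\lambda)\le\Gamma e^r$. Then $r$ is $\mathcal G$-measurable and $\lambda_r\le\lambda<\Lambda$. Since $x-\lambda\le Z+\varepsilon$, Lemma 3(b) gives $W(\lambda)\le4^{Z/\varepsilon+2}W(x)$. With $u=\log^+(W(x)/\Gamma)$, it follows that

$$
r\le1+u+(Z/\varepsilon+2)\log4,\qquad\text{so}\qquad\mathbb E[\mathbb 1_{E'}r]\le11+u.
$$

Apply (6) and Lemma 4 to the boundary $\ell_{1/4,3r}$. On $E'$ we obtain $\mathbb E[N_i\mid\mathcal G]\le1+16\sigma^2(12r+32)$, and therefore

$$
\mathbb E[\mathbb 1_{E'}N_i]\le1+2624\sigma^2+192\sigma^2u.
$$

Since $\Gamma\ge K\sigma^2g(x)$, we have $K\sigma^2g(x)u\le\Gamma_2$. Each such arm therefore costs at most $(2624+192)\Gamma/K$.

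The contributions sum to at most $(2900+651+416+2816)\Gamma<7000\,\Gamma$. □

### A.3 Consequences

**Proof of Corollary 5.** *Part 1.* Choose $x\le\min\{1,(1+\varepsilon)/2\}$ with $g(x)\ge c_g/2$. If $x\le1/2$, then $\Gamma_1\ge c_g\varphi(1/2)/2$. Otherwise $x\le1-x+\varepsilon$, so $W(x)\ge Tg(x)\log2$. Concavity of the logarithm then gives

$$
\Gamma_2\ge\frac{c_g\log2}2\varphi(1)\ge\frac{c_g\log2}8\varphi(1/2).
$$

In both cases $\varphi(1/2)\le12\Gamma/c_g$. Hence

$$
\sup_{0<y\le1}g(y)\varphi(y)\le\max\{\Gamma_1,\|g\|\varphi(1/2)\}\le12\|g\|\Gamma/c_g.
$$

Also $K\|g\|\le\Gamma_0$. Theorems 2 and 3 give the claim.

*Part 2.* Here $g$ vanishes on $[0,1/2]$, so $\Gamma_1=0$. The term $\Gamma_0$ is bounded in $T$. Fix $\eta>0$. For $x\ge1/2+\eta$, we have $w_j(x)=0$ whenever $2^j\varepsilon\le\eta$. By Lemma 3(c), the corresponding term of $\Gamma_2$ is at most $W(x)\le\|g\|K\sigma^2/\eta^2$. For $x<1/2+\eta$, use $W(x)\le T\|g\|$ and the fact that $a\log(1+D/a)$ increases in $a$. This gives

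$$
\limsup_{T\to\infty}\Gamma/\log T\le K\sigma^2\bar g(1/2+\eta).
$$

Letting $\eta\to0$ and using Theorem 4 proves $R_g^*=o(\log T)$.

For the lower bound, fix $x$ with $g(x)>0$ and fix $y>0$. Let $R$ be the algorithm's worst-case $g$-regret and $n=2R/g(x)$. By Lemma 1(b), either $n>T/2$, or the ordinary regret is at least

$$
\frac{yT}8\exp\Big(-\frac{2n(x+y)^2}{K\sigma^2}\Big)
$$

on an instance with means in $[0,x+y]$. An $O(\sqrt T)$ bound on these instances thus forces $R=\Omega(\log T)$. For both versions of `MOSS`, take $y=1$ and apply Theorem 3 to the identity function, noting that $z\varphi(z)\le\sigma\sqrt{KT}$. For the last claim, take $x<1$ and $y=1-x$. □

**Computations for Example 1.** Lemma 3(c) gives $\Gamma_2\le\|g\|\varphi(1)$. Also $K\|g\|\le\Gamma_0\le\|g\|(K+\varphi(1)/\log2)$.

In the first case, $x\varphi(x)=O(\theta\varphi(\theta))$ for $x\ge\theta\ge\varepsilon$, and the point $x=2\theta$ gives $\Gamma_1\ge\theta\varphi(\theta)/4$.

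In the second case, $\Gamma_1=\varphi(\theta)$ if $\theta\le1/2$. If $\theta>1/2$, then $\Gamma_1=0$ and the supremum in $\Gamma_2$ is attained at $\theta$. We have $w_j(\theta)=T4^{-j}\mathbb 1\{2^j\varepsilon\ge2\theta-1\}$, so Lemma 3(c) gives $W(\theta)\asymp\min\{T,K\sigma^2/(2\theta-1)^2\}$.

In the third case, $\Gamma_0$, $\Gamma_1$ and the terms of $\Gamma_2$ with $x<3/4$ are $O(K)$, since $g\le1/L$ below $3/4$. The weights $w_j(3/4)$ equal $K$ for the $\Theta(L)$ indices with $2^j\varepsilon\le L^{-1/2}$, and they are always at most $\min\{4K,T4^{-j}\}$. Thus $W(3/4)\asymp K\log L$ and $\Gamma\asymp K\log\log L$.

## Appendix B. Technical Lemmas

**Lemma 3.**

*(a) The function $\varphi$ is nonincreasing, and $x^2\varphi(x)$ increases for $x>0$. For $x,z\ge0$, we have $\varphi(x-z)\le(1+z/\varepsilon)^2\varphi(x)$.*

*(b) The function $W$ is nonincreasing, and $W(\lambda-\varepsilon)\le4W(\lambda)$.*

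*(c) If $w_j(\lambda)=0$ for all $j<j_0$, then $W(\lambda)\le4^{-j_0}T\|g\|$. In particular, $W\le T\|g\|$.*

*Proof.* (a) We have $\varphi(x)=Tf(x^2/\varepsilon^2)$ for $x\ge0$, where $f(u)=\log(1+u)/u$ and $f(0)=1$. The function $f$ decreases, while $uf(u)$ and $(1+u)f(u)$ increase. Let $u=x^2/\varepsilon^2$ and $u'=\max\{0,x-z\}^2/\varepsilon^2$. The triangle inequality gives $\sqrt{1+u}\le\sqrt{1+u'}+z/\varepsilon$. Hence $f(u')/f(u)\le(1+u)/(1+u')\le(1+z/\varepsilon)^2$.

(b) Each $w_j$ is nonincreasing, and $w_j(\lambda-\varepsilon)\le4w_{j+1}(\lambda)$.

(c) A set $J$ with positive minimum weight contains some $j\ge j_0+|J|-1$, and $\log(1+|J|)\le4^{|J|-1}$. □

The remaining lemmas concern a single arm, whose subscript we omit.

**Lemma 4.** *For $d,B>0$,*

$$
\mathbb P\big(\exists s\ge1:\hat\mu(s)+\ell_{d,B}(s)\le\mu\big)\le e^{-B},\qquad
\sum_{s\ge1}\mathbb P\big(\hat\mu(s)+\ell_{d,B}(s)\ge\mu+d\big)\le(4B+32)\frac{\sigma^2}{d^2}.
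$$

*Moreover, $\mathbb P(\exists s\ge m:\mu-\hat\mu(s)\ge d)\le e^{-md^2/(2\sigma^2)}$ for every real $m>0$.*

*Proof.* The process $\exp\big(sd(\mu-\hat\mu(s)-d/2)/\sigma^2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^B$ with probability at most $e^{-B}$. This is the first claim, and $B=md^2/(2\sigma^2)$ gives the last one.

For the sum, bound the terms with $s<4\sigma^2B/d^2$ by $1$. Each other term is at most $\mathbb P(\hat\mu(s)-\mu\ge d/4)\le e^{-sd^2/(32\sigma^2)}$, and these sum to at most $32\sigma^2/d^2$. □

**Lemma 5.** *For $d\ge\varepsilon$, we have $\sum_{s\ge1}\mathbb P(\hat\mu(s)+\beta_T(s)\ge\mu+d)\le16\varphi(d)/K$.*

*Proof.* Let $u=d^2/\varepsilon^2\ge1$ and $v=sd^2/(16\sigma^2)$. If $\beta_T(s)>d/2$, then $ve^v<u/16$. Since $e^v-1\le ve^v$, this implies $v<\log(1+u/16)$. For all other $s$, the probability is at most $e^{-sd^2/(8\sigma^2)}$. The sum is therefore at most

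$$
\frac{\sigma^2}{d^2}\big(16\log(1+u/16)+8\big)\le\frac{16\sigma^2}{d^2}\log(1+u),
$$

where we used $(1+u)/(1+u/16)\ge32/17>\sqrt e$. □

**Lemma 6.** *Let $\varepsilon_t=\sigma\sqrt{K/t}$. Then $\mathbb E[Z(t)^2]\le26\varepsilon_t^2$. Moreover, there is a universal nonincreasing function $p:(0,\infty)\to[0,1]$ such that*

$$
\mathbb P\big(Z(t)>\varepsilon_t\sqrt v\big)\le p(v),\qquad\sum_{m\ge1}\frac1m\int_0^\infty p(v)^m\,dv\le43.
$$

*Proof.* Let $n=t/K$ and $q=3/2$. Partition $\{1,\dots,T\}$ into block $-1$, where $s\ge n$, and blocks $k\ge0$, where $nq^{-k-1}\le s<nq^{-k}$. On block $k\ge0$, we have $\beta_t(s)\ge\varepsilon_t\sqrt{4kq^k\log q}$.

Let $A_k$ be the event that $\mu-\hat\mu(s)-\beta_t(s)>\varepsilon_t\sqrt v$ for some $s$ in block $k$. The last claim of Lemma 4 gives $\mathbb P(A_{-1})\le e^{-v/2}$ and, for $k\ge0$,

$$
\mathbb P(A_k)\le\exp\Big(-\frac{4kq^k\log q+v}{2q^{k+1}}\Big).
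$$

Write these bounds as $a_k(v)=c_ke^{-v/\theta_k}$. Here $(c_{-1},\theta_{-1})=(1,2)$, and $(c_k,\theta_k)=(q^{-4k/3},2q^{k+1})$ for $k\ge0$. Integrating the union bound over $v$ gives

$$
\frac{\mathbb E[Z(t)^2]}{\varepsilon_t^2}\le\sum_{k\ge-1}c_k\theta_k=2+\frac3{1-q^{-1/3}}<26.
$$

Harris's inequality states that increasing events of independent real random variables are positively correlated (Boucheron et al., 2013, Theorem 2.15). Each $A_k^c$ is increasing in the rewards, so $\mathbb P(\bigcap_kA_k^c)\ge\prod_k(1-a_k(v))$. We may thus take $p(v)=1-\prod_{k\ge-1}(1-a_k(v))$. Then

$$
\sum_{m\ge1}\frac1m\int_0^\infty p^m
=\int_0^\infty-\log(1-p)
=\sum_k\int_0^\infty-\log(1-a_k)
=\sum_k\theta_k\sum_{m\ge1}\frac{c_k^m}{m^2}
\le\frac{26\pi^2}6<43.\qquad\square
$$
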